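# How Fast Do Accumulated Transformations Decohere?

Claude

*Autonomous unpublished manuscript*

## Abstract

Godavarti (2026) proved that accumulated random orthogonal transformations suppress attention to distant tokens. That theorem needs convergence to Haar measure in total variation, so it excludes every finite vocabulary. It also leaves the dependence of the Householder mixing window on the head dimension $d$ unspecified. We prove a score-gap theorem that needs no density, no convergence to Haar measure and no exact orthogonality. For Householder steps whose normals have second moment $O(1/d)$ in every direction, a truncated first-moment gap is necessary and sufficient for decoherence in $O(d)$ steps. Under this condition, a score reaches $s$ with probability at most $2e^{-cds^2}$ after $O(d\log(2/s))$ steps. The window has optimal order, and a vocabulary of $O(d)$ tokens can satisfy the condition. With an additional variance condition, the worst-case tail is $(1-s^2)^{d/2+o(d)}$ as soon as the route is much longer than $d$. This is exponentially below the earlier bound and is best possible for orthogonal transport. We also prove value-side decoherence for Householder products, which was left open, simultaneously for all attention weights.

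## 1 Introduction

PaTH Attention (Yang et al., 2025) compares a query with a key through a product of token-dependent Householder-type matrices. Godavarti (2026) explains its length extrapolation by a score-separation theorem (Theorems 4 and 5 there). For a product $P_n$ of i.i.d. orthogonal steps and unit vectors $q,k$, it states that

$$\Pr[q^\top P_nk\ge s]\le 2e^{-(d-1)s^2/2}+\varepsilon\qquad\text{for } n\ge w^{\rm TV}_\varepsilon. \tag{1}$$

The hypotheses are a spectral gap on the whole group and an $L^2$ density for some convolution power. For reflections, they are verified when the normal has a smooth density bounded below. The verification uses compactness and gives no bound on the window $w^{\rm TV}_\varepsilon$.

If each step is a function of a token from a finite vocabulary, then $P_n$ is at total variation distance one from Haar measure for every $n$. The first-moment gap $\|\mathbb EM_t\|_{\rm op}<1$ can still hold, but it does not imply a score gap. This paper asks which condition does, and how soon. The answer has four parts.

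1. **Score-side decoherence without mixing.** Two one-step expectations give a sub-Gaussian score tail with an explicit window and no additive error (Theorem 1). The steps may be discrete, non-identically distributed, or merely contractive.
2. **The exact exponent.** For a class of reflection laws that includes almost linear vocabularies, the exponent $s^2/2$ in (1) improves to the optimal $-\frac12\log(1-s^2)$ (Theorem 2).
3. **A matching lower bound.** For Householder laws with second moment $O(1/d)$, our condition characterizes decoherence in linear time (Theorem 3).
4. **Value-side decoherence for noncommuting steps.** Far values cancel even if the weights are chosen after observing the steps (Theorem 4).

Section 2 fixes the model. Sections 3, 4 and 5 describe the upper bounds, the lower bounds and the value-side result. Section 6 discusses scope and earlier work. The formal statements and proofs are in Appendix B.

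## 2 Preliminaries and Stylized Model

### 2.1 Route transport and scores

Let $d\ge3$. Fix a query and number the steps by their distance from it. The steps $M_1,M_2,\dots$ are independent random $d\times d$ *contractions*, meaning $\|M_t\|_{\rm op}\le1$. The route of length $n$ has transport $P_n=M_1\cdots M_n$. Its worst-case score tail is

$$Q_n(s)=\sup_{|q|,|k|\le1}\Pr[q^\top P_nk\ge s],\qquad 0<s\le1 .$$

The steps *contain a law $\mu$ with weight* $p\in(0,1]$ if ${\rm law}(M_t)\ge p\mu$ for every $t$. The i.i.d. case is $p=1$.

### 2.2 Householder step laws

For $|v|\le1$, put $H_v=I-2vv^\top$. Unit vectors give reflections. Shorter vectors give the contractions $I-a\,uu^\top$, with $|u|=1$ and $0<a<2$, that PaTH uses. We attach the following quantities to a random normal $v$.

| Symbol | Meaning |
|---|---|
| $\Sigma$, $\sigma$ | $\Sigma=\mathbb E vv^\top$ and its largest eigenvalue |
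| $g(D)$, $D\ge1$ | truncated gap $\min_{x\in S^{d-1}}\mathbb E\min\{\langle v,x\rangle^2,1/D\}$ |
| $\tau$ | supremum of ${\rm Var}(v^\top Av)$ over matrices $A$ of Frobenius norm one |
| $(\kappa,\Lambda)$-regular | $g(d)\ge\kappa/d$ and $\sigma\le\Lambda/d$ |

At $D=1$, the truncated gap is the smallest eigenvalue of $\Sigma$, which governs first-moment decay. At $D=d$, the condition $g(d)\ge\kappa/d$ is a small-ball condition: in every direction $x$, the size of $\langle v,x\rangle$ is at least of order $d^{-1/2}$ with probability bounded below.

The letters $c,C$ denote positive absolute constants. The letter $K$ denotes a constant with stated dependencies. All may change between occurrences.

## 3 How a Truncated Gap Suppresses Far Attention

Theorem 1 applies to general contractions. Its Householder case (Corollary 1) says that if the steps contain the law of $H_v$ with weight $p$, then for every $D\ge1$ with $g(D)>0$,

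$$Q_n(s)\le2\exp\Big(-cD\,\frac{g(D)^2}{\sigma^2}\,s^2\Big)\qquad\text{for } n\ge\frac{C\log(2/s)}{p\,g(D)}. \tag{2}$$

For a regular law, the exponent has order $ds^2$ and the window has order $d\log(2/s)/p$. A union bound over $L$ far tokens in (1) requires $\varepsilon<1/L$, so the window there grows with the context. In (2), one window serves exponentially many tokens (Corollary 2).

For orthogonal steps and regular unit normals, Theorem 2 gives

$$\frac1d\log Q_n(s)\to\frac12\log(1-s^2)\qquad\text{if } d\to\infty,\quad pn/d\to\infty,\quad d\tau\to0, \tag{3}$$

for each fixed $s\in(0,1)$.

**Example 1 (Density bounded below).** The uniform normal is $(1/4,1)$-regular and has $\tau\le2/d^2$. Hence (2) and (3) apply whenever the normals have density at least $p$ with respect to the uniform law. This includes every law in Proposition 2 of Godavarti (2026).

**Example 2 (Finite vocabulary).** Draw $N\ge Cd$ normals independently and uniformly from the sphere, and then freeze them. With probability at least $1-3e^{-d}$, the uniform law on these normals is regular with absolute constants. If $d\to\infty$ and $N/d\to\infty$, then also $d\tau\to0$ in probability.

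**Example 3 (Coordinate normals).** If $v$ is uniform on the coordinate vectors, then $\sigma=g(1)=1/d$, as in Example 1. However, $e_1^\top P_ne_1=\pm1$, so there is no score gap. Truncation detects this, since $g(d)\le1/d^2$.

For step laws covered by (1), Proposition 1 also removes the density assumption and the error $\varepsilon$.

## 4 Why the Window and the Exponent Cannot Be Improved

Consider i.i.d. Householder steps with $\sigma=O(1/d)$, and let $D\to\infty$ with $D\le d$. Theorem 3 shows that a tail $e^{-\Omega(D)}$ is reached in $O(d)$ steps if and only if $g(D)=\Omega(1/d)$.

For every Householder law, $Q_n(s)\ge s$ until $n$ exceeds $\frac{d-2}2\log\frac1{2s}$ (Proposition 2). For regular laws with $p=1$, the window in (2) therefore has optimal order throughout $K\sqrt{\log d/d}\le s\le1/4$, where $K=K(\kappa,\Lambda)$.

Finally, under any orthogonal transport, $Q_n(s)$ is at least the measure of a spherical cap. Thus no orthogonal step law beats the exponent in (3).

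## 5 How Noncommuting Value Transport Cancels Far Contributions

A component shared by the far values is multiplied by $\sum_n\alpha_nP_n$, where $\alpha$ is the vector of far attention weights. The difficulty is that these weights depend on the same steps. Godavarti (2026) handles commuting rotations and leaves Householder products open.

For regular laws, a window $w$ of order $d\log(2/s)/p$, and up to $e^{\Omega(ds^2)}$ far tokens, Theorem 4 gives

$$\Big\|\sum_{n\ge w}\alpha_nP_n\Big\|_{\rm op}\le2s\|\alpha\|_1+K\sqrt w\,\|\alpha\|_2$$

with probability at least $1-e^{-d}$, for all weights at once. Identity transport gives $\|\alpha\|_1$, so sufficiently diffuse weights always produce cancellation.

The coefficient of $\|\alpha\|_2$ must be at least of order $\sqrt d$ when $s\le1/4$. Indeed, $\lfloor d/2\rfloor$ consecutive products of reflections agree on a nonzero subspace, so their average has norm one.

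## 6 Discussion and Future Work

### 6.1 What the results do and do not claim

The results concern one attention head with independent steps. On the score side, queries and keys are fixed or independent of the steps, as in (1). The constants are not optimized, and we make no numerical claim about trained models. The far-mass lower bound of Godavarti (2026) still applies: with bounded logits, a long enough context overwhelms the near signal.

### 6.2 Relation to other work

Kawada and Itô (1940) give qualitative equidistribution on compact groups. Benoist and de Saxcé (2016) prove a spectral gap for dense walks with algebraic entries, with constants depending on the walk. Sharp mixing times are known for uniform reflections (Porod, 1996) and uniform-plane rotations (Hough and Jiang, 2017), using conjugation invariance. Pillai, Smith and Vaikuntanathan (2026) study weaker notions of mixing for Kac's walk. Steinerberger (2020) studies averages of iterates of arbitrary finite families of reflections. Bruno et al. (2026) analyze long-context softmax with the dimension held fixed. We know of no earlier criterion for tails $e^{-\Omega(d)}$ after $O(d)$ reflections, and no earlier determination of the exponent on this time scale for a finite vocabulary.

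Several ingredients are standard. Gaussian exponentials and Hermite expansions are treated by Janson (1997). Lowering an $L^2$ norm through a Dirichlet form follows the Nash and spectral-profile method (Goel, Montenegro and Tetali, 2006). The conditional identities in Lemma 1 resemble those of Gaussian-channel estimation (Guo, Shamai and Verdú, 2005). Small-ball conditions as a substitute for concentration appear in Mendelson (2015). Proposition 1 is a routine spectral argument. The new steps are Lemmas 3 and 4.

### 6.3 Limitations and future work

Theorem 1 is informative only when its parameter $\eta$ is small, as it can be for low-rank steps.

The condition $d\tau\to0$ in (3) cannot simply be deleted. Choose one of two orthogonal $d/2$-dimensional subspaces at random, and take a uniform unit normal in it. This law is regular, but the walk preserves both subspaces, so $Q_n(s)\ge(1-s^2)^{d/4+o(d)}$. The weakest condition for (3) remains open, as does the extension to dependent tokens.

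## 7 Conclusion

Score-side decoherence does not require Haar mixing. For Householder transport with second moment $O(1/d)$, a truncated gap decides whether it occurs in linear time. Finite vocabularies can attain the optimal order of window and the optimal exponent, and the same condition yields value-side cancellation.

## A Guide to the Formal Results

The score-side proofs track one potential, the logarithm of the squared $L^2$ norm of a Gaussian smoothing of the transported vector.

| Result | Purpose | Where used |
|---|---|---|
| Lemma 1 | Basic properties of the potential | Throughout |
| Lemmas 2–3 | A large potential decreases in one step | Theorem 1 |
| Theorem 1, Corollary 1 | Sub-Gaussian tail and window | Corollary 2, Theorems 3–4 |
| Lemma 4 | A nearly stationary potential has at most the spherical slope | Theorem 2 |
| Proposition 1 | Tail under a spectral gap | Comparison with (1) |
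| Proposition 2 | Lower bounds | Theorem 3 |

## B Score-Side, Lower-Bound, and Value-Side Proofs

### B.1 Verification of Examples 1–2

*Example 1.* For uniform $v$ and unit $x$, the variable $y=d\langle v,x\rangle^2$ has $\mathbb Ey=1$ and $\mathbb Ey^2\le3$. Since $\min(y,1)\ge y-y^2/4$, we get $g(d)\ge1/(4d)$. For traceless symmetric $A$, the fourth moments of the sphere give $\mathbb E(v^\top Av)^2=2\|A\|_F^2/(d(d+2))$. Hence $\tau\le2/d^2$. ∎

*Example 2.* An $N\times d$ matrix with independent rows uniform on $\sqrt d\,S^{d-1}$ has norm at most $\sqrt N+C\sqrt d$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). On this event, $\sigma\le\Lambda/d$ for an absolute $\Lambda$, and

$$J(x)=\Big(\frac1N\sum_a\min\{d\langle v_a,x\rangle^2,1\}\Big)^{1/2}$$

is $\sqrt\Lambda$-Lipschitz. For fixed unit $x$, Hoeffding's inequality gives $\Pr[J(x)^2\le1/8]\le e^{-N/32}$. Take a union bound over a $(10\sqrt\Lambda)^{-1}$-net of size at most $(1+20\sqrt\Lambda)^d$. For $N\ge Cd$, this gives $J\ge1/4$ on the sphere, with additional failure probability at most $e^{-d}$. Thus $g(d)\ge1/(16d)$.

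Next, $\tau\le\|G\|_{\rm op}/N$, where $G_{ab}=\langle v_a,v_b\rangle^2-1/d$ is the Gram matrix of the matrices $v_av_a^\top-I/d$. Let $G_0$ be its off-diagonal part, and expand $\mathbb E\,{\rm tr}\,G_0^4$. A term with four distinct indices equals ${\rm tr}\,\mathcal C^4$, where $\mathcal C$ is the covariance operator of $vv^\top$ for uniform $v$. This is at most $8/d^6$, because $\|\mathcal C\|_{\rm op}\le2/d^2$ and ${\rm tr}\,\mathcal C\le1$. There are at most $2N^3$ other terms. By Hölder's inequality, each is at most $\mathbb EG_{12}^4\le C/d^4$. Therefore

$$\mathbb E[d\tau]\le d/N+C(d^{-1/2}+N^{-1/4}).\qquad∎$$

### B.2 Gaussian Smoothing

Let $\gamma$ be standard Gaussian measure on $\mathbb R^{d'}\supseteq\mathbb R^d$, and put $e_y(z)=e^{\langle y,z\rangle-|y|^2/2}$. Then $\int e_y\,d\gamma=1$ and $e_ye_{y'}=e^{\langle y,y'\rangle}e_{y+y'}$.

Let $X$ be a random vector in the unit ball of $\mathbb R^d$, and let $\theta>0$. With $Y,Y'$ independent copies of $\sqrt\theta X$, define

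$$f=f_X=\mathbb Ee_Y,\qquad F=F_X(\theta)=\log\|f\|_{L^2(\gamma)}^2=\log\mathbb Ee^{\langle Y,Y'\rangle}\in[0,\theta].$$

Put $\Phi=\log f$ and $m=\nabla\Phi$. Since $Y$ is bounded, every derivative of $\Phi$ of positive order is bounded. This justifies the Gaussian integrations by parts below.

Under the *tilted expectation* $\tilde{\mathbb E}$, the law of $(Y,Y')$ is reweighted by $e^{\langle Y,Y'\rangle-F}$. We set $W=Y+Y'$ and $z=W+Z$, where $Z\sim\gamma$ is independent. For $U\in O(d')$, put

$$\delta(U)=1-e^{-F}\,\mathbb Ee^{\langle UY,Y'\rangle}.$$

**Lemma 1 (Smoothing Identities).**

(a) For a fixed contraction $A$, $\mathbb Ee^{\langle AY,Y'\rangle}\le e^F$. Hence $0\le\delta(U)\le1$, and $F_{MX}\le F_X$ for any random contraction $M$ independent of $X$.

(b) The quantity $e^{F_X}$ is convex in the law of $X$. For independent $X,\bar X$, we have $\mathbb Ee^{\theta\langle X,\bar X\rangle}\le e^{(F_X+F_{\bar X})/2}$.

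(c) Under $\tilde{\mathbb E}$, the vector $z$ has law $e^{-F}f^2\gamma$. Given $z$, the vectors $Y,Y'$ are i.i.d. with mean $m(z)$ and covariance $\nabla^2\Phi(z)$. In particular, $\Phi$ is convex, $|m|^2+{\rm tr}\nabla^2\Phi\le\theta$, and $\theta F'(\theta)=\tilde{\mathbb E}|m(z)|^2$.

(d) $2\delta(U)\ge\tilde{\mathbb E}\,(\Phi(Uz)-\Phi(z))_+^2$.

*Proof.* For (a), put $y_j=\mathbb EY^{\otimes j}$. Then

$$\mathbb Ee^{\langle AY,Y'\rangle}=\sum_j\frac{\langle A^{\otimes j}y_j,y_j\rangle}{j!}\le\sum_j\frac{|y_j|^2}{j!}=e^F.$$

For the last claim of (a), take $A=M'^\top M$, with $M'$ an independent copy of $M$.

Part (b) follows because $f_X$ is linear in the law of $X$ and $\mathbb Ee^{\theta\langle X,\bar X\rangle}=\langle f_X,f_{\bar X}\rangle$.

For (c), the tilted law of $(Y,Y',z)$ has density $e^{-F}e_y(z)e_{y'}(z)$ with respect to ${\rm law}(Y)^{\otimes2}\otimes\gamma$. This gives the marginal and the conditional independence. Differentiating $\log f$ identifies the conditional mean and covariance. Also $\theta F'(\theta)=\tilde{\mathbb E}\langle Y,Y'\rangle$.

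For (d), invariance of $\gamma$ gives

$$2\delta(U)=e^{-F}\|f\circ U-f\|^2=\tilde{\mathbb E}\big(e^{\Phi(Uz)-\Phi(z)}-1\big)^2,$$

and $(e^u-1)^2\ge u_+^2$. ∎

**Lemma 2 (A Large Potential Gives a Large Gradient).** If $F\ge3$, then $\tilde{\mathbb E}|m(z)|\ge c\sqrt F$.

*Proof.* The Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) implies that a set of measure $a\le1/2$ has Gaussian perimeter at least $ca\sqrt{\log(1/a)}$. Put $t_0=e^F/4$, so that $t_0\ge2$ and $\log t_0\ge F/2$. Since $\int f\,d\gamma=1$, we have $\gamma(f>t)\le1/t$. The coarea formula gives

$$2e^F\,\tilde{\mathbb E}|m|=\int2f|\nabla f|\,d\gamma\ge c\sqrt F\int_{t_0}^\infty2t\,\gamma(f>t)\,dt\ge c\sqrt F\,(e^F-2t_0).$$

The last factor equals $e^F/2$. ∎

### B.3 Score-Side Decoherence without Mixing

For orthogonal $U$, let $\Pi_U$ be the orthogonal projection onto the range of $U-I$. Since $U$ is normal, $U-I=\Pi_U(U-I)\Pi_U$.

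**Definition 1 (Spreading Law).** Let $D\ge1$ and $b,\eta>0$. Let $M,M'$ be independent contractions with law $\mu$. The law is *$(D,b,\eta)$-spreading* if there are $d'\ge d$ and a measurable $U=U(M,M')\in O(d')$ with the following two properties.

- Almost surely, either $U=I$, or $\langle Ux,y\rangle=\langle Mx,M'y\rangle$ for all $x,y\in\mathbb R^d$.
- For every unit $x\in\mathbb R^d$,
$$\mathbb E\min\{|Ux-x|^2,1/D\}\ge b,\qquad\mathbb E|\Pi_Ux|^2\le\eta .$$

Write $D_*=Db^2/\eta^2$. For orthogonal steps, one may take $U=M'^\top M$.

**Lemma 3 (One-Step Decrease).** Let $U$ be as in Definition 1. There are absolute constants $c_1,C_1>0$ such that, for every $X$ and $\theta$,

$$F\ge3+C_1\theta^2/D_*\quad\Longrightarrow\quad\mathbb E\,\delta(U)\ge c_1bF .$$

*Proof.* Draw $(Y,Y')$ from the tilted law. Independently draw $U$ and two standard Gaussians $Z,Z'$. In this proof, $\mathbb E$ averages over all of them. With $\Pi=\Pi_U$, set

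$$z'=W+Z',\qquad z=z'+\Pi(Z-Z'),\qquad m'=m(z').$$

Given $(U,Y,Y')$, each of $z,z'$ has law $\mathcal N(W,I)$. By Lemma 1(d), the variable $u=\Phi(Uz)-\Phi(z)$ satisfies $\mathbb Eu_+^2\le2\mathbb E\delta(U)$.

*Step 1: A tangent bound.* By convexity,

$$B:=\Phi(z)-\Phi(z')-\langle m',z-z'\rangle\ge0,\qquad\Phi(Uz)\ge\Phi(z')+\langle m',Uz-z'\rangle .$$

Hence $u\ge\langle a,z\rangle-B$, where $a=(U^\top-I)m'$. The vector $a$ lies in the range of $\Pi$, and $\Pi z=\Pi(W+Z)$. Therefore

$$u_+\ge\langle a,Z\rangle_+-|\langle a,W\rangle|-B. \tag{4}$$

Here $Z$ is independent of $(U,m')$, and $|a|=|Um'-m'|$.

*Step 2: The error terms.* The vectors $m',W$ lie in $\mathbb R^d$ and are independent of $U$. Their norms are at most $\sqrt\theta$ and $2\sqrt\theta$. By Cauchy–Schwarz in $U$,

$$\mathbb E|\langle a,W\rangle|\le2\,\mathbb E\big[|\Pi m'||\Pi W|\big]\le4\eta\theta .$$

Since $\mathbb E\Phi(z)=\mathbb E\Phi(z')$, integration by parts in $Z'$ gives

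$$\mathbb EB=\mathbb E\langle m',\Pi Z'\rangle=\mathbb E\,{\rm tr}\big(\Pi\nabla^2\Phi(z')\big)\le\eta\theta .$$

The last step holds because the Hessian is independent of $U$, positive semidefinite, supported on $\mathbb R^d$, and of trace at most $\theta$.

*Step 3: A truncated weight.* For unit $x\in\mathbb R^d$, let

$$\chi=\min\{1,\sqrt D\,|Ux-x|\},\qquad\omega(U,x)=\frac{Db\,\chi}{\mathbb E_U\chi^2}.$$

We have $\mathbb E_U\chi^2\ge Db$ and $\chi|Ux-x|\ge\chi^2/\sqrt D$. Hence

$$0\le\omega\le1,\qquad\mathbb E_U\omega^2\le Db,\qquad\mathbb E_U\big[\omega|Ux-x|\big]\ge b\sqrt D .$$

Multiply (4) by $\omega(U,m'/|m'|)$, with $\omega=0$ if $m'=0$, and take expectations. Cauchy–Schwarz gives

$$\sqrt{2Db\,\mathbb E\delta(U)}\ge\mathbb E[\omega u_+]\ge\frac{b\sqrt D}{\sqrt{2\pi}}\,\tilde{\mathbb E}|m|-5\eta\theta .$$

By Lemma 2, it follows that $\sqrt{2\mathbb E\delta(U)/b}\ge c\sqrt F-5\theta/\sqrt{D_*}$. For $C_1$ large, the right side is at least $c\sqrt F/2$. ∎

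**Theorem 1 (Score Separation for Spreading Steps).** Suppose that $\mu$ and its image under transposition are $(D,b,\eta)$-spreading. Let the steps be independent contractions containing $\mu$ with weight $p$. Then, for $0<s\le1$,

$$Q_n(s)\le2e^{-cD_*s^2}\qquad\text{for all } n\ge\frac{C\log(2/s)}{pb}.$$

*Proof.* Let $M,M'\sim\mu$ be independent of each other and of $X$. Given $M,M'$, the quantity $e^{-F_X}\mathbb Ee^{\langle MY,M'Y'\rangle}$ is at most $1-\delta(U)$. If $U=I$, this follows from Lemma 1(a). Otherwise it holds with equality. Thus $e^{F_{MX}}\le e^{F_X}(1-\mathbb E\delta(U))$.

The law of a step is $p\mu$ plus $1-p$ times another law on contractions. By Lemma 1(a) and (b), a step therefore lowers $F$ by at least $p\,\mathbb E\delta(U)\ge0$. Lemma 3 shows that after $\ell$ or more steps,

$$F\le\max\{3+C_1\theta^2/D_*,\ \theta e^{-c_1pb\ell}\}. \tag{5}$$

The same holds for transposed steps.

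Take $\ell=\lfloor n/2\rfloor$ and split the route:

$$q^\top P_nk=\langle X,\bar X\rangle,\qquad X=M_\ell^\top\cdots M_1^\top q,\qquad\bar X=M_{\ell+1}\cdots M_nk .$$

The two vectors are independent. By Markov's inequality and Lemma 1(b),

$$\Pr[q^\top P_nk\ge s]\le\exp\big(-\theta s+\tfrac12F_X(\theta)+\tfrac12F_{\bar X}(\theta)\big). \tag{6}$$

Since $pb\le1$, the hypothesis on $n$ gives $e^{-c_1pb\ell}\le s/2$ for $C$ large. Choose $\theta=sD_*/(2C_1)$. Then (5) bounds both potentials by $3+\theta s/2$, so the probability is at most $\exp(3-D_*s^2/(4C_1))$. A probability is at most its fifth root, and $e^{3/5}<2$. ∎

**Corollary 1 (Householder Score Separation).** Let $v$ have any law on the unit ball, and let $D\ge1$ satisfy $g(D)>0$. If the steps contain the law of $H_v$ with weight $p$, then (2) holds.

*Proof.* If $\sigma>1/8$, then $Dg(D)^2/\sigma^2\le64$, and (2) is trivial for small $c$. Assume $\sigma\le1/8$.

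Lift independent copies $v,v'$ to unit vectors of $\mathbb R^{d+2}$:

$$\hat v=\big(v,\sqrt{1-|v|^2},0\big),\qquad\hat v'=\big(v',0,\sqrt{1-|v'|^2}\big).$$

Then $\langle\hat v,\hat v'\rangle=\langle v,v'\rangle$, and $\langle H_{\hat v}x,H_{\hat v'}y\rangle=\langle H_vx,H_{v'}y\rangle$ for $x,y\in\mathbb R^d$. Put $U=H_{\hat v'}H_{\hat v}$ if $|\langle v,v'\rangle|\le1/2$, and $U=I$ otherwise. Given $v$, the first case has probability at least $1-4\sigma\ge1/2$. In that case,

$$|Ux-x|=2\big|\langle v,x\rangle\hat v-\langle v',x\rangle\hat v'\big|\ge\sqrt3\,|\langle v,x\rangle|,\qquad\Pi_U\preceq2(\hat v\hat v^\top+\hat v'\hat v'^\top).$$

The second bound holds because the Gram matrix of $\hat v,\hat v'$ has eigenvalues at least $1/2$. So the law of $H_v$ is $(D,g(D)/2,4\sigma)$-spreading. Since $H_v^\top=H_v$, Theorem 1 applies. ∎

**Corollary 2 (Far-Mass and Far-Weight Bounds).** In the setting of Theorem 1, consider at most $L$ far routes, each of length at least $C\log(2/s)/(pb)$. Let the query and keys be fixed vectors in the unit ball, and let the logits be $\beta>0$ times the scores. Outside an event of probability at most $2Le^{-cD_*s^2}$, the following holds. If some near score is at least $s+\Delta$, the far softmax weights satisfy

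$$\|\alpha\|_1\le Le^{-\beta\Delta},\qquad\|\alpha\|_2\le\sqrt L\,e^{-\beta\Delta}.$$

*Proof.* By a union bound, all far scores are below $s$. Each far weight is then at most $e^{-\beta\Delta}$. ∎

### B.4 The Exact Exponent

In this subsection, $|v|=1$, the law of $v$ is $(\kappa,\Lambda)$-regular, and $\zeta=\sqrt{d\tau}+d^{-1/2}$. For $\lambda\ge0$, let $r(\lambda)\in[0,1)$ solve $r=\lambda(1-r^2)$.

**Lemma 4 (Near Invariance Bounds the Slope).** Let $|X|=1$ and $\theta=\lambda d$, with $0<\lambda\le\lambda_0$. Put $\bar\delta=\mathbb E_v\delta(H_v)$. Then, with $K=K(\kappa,\Lambda,\lambda_0)$,

$$F_X'(\theta)\le r(\lambda)+K\lambda^{-1/2}\big(\sqrt{\bar\delta}+\zeta\big).$$

**Proof idea.** Along a typical normal, the smoothed $\Phi$ is almost quadratic, with a curvature that does not depend on the normal. Near invariance under reflection then forces its gradient to be almost radial. Testing the gradient against an almost tangential vector gives the equation for $r$.

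*Proof.* Work under $\tilde{\mathbb E}$ with $d'=d$. Write $Z=(Z_1+Z_2)/\sqrt2$, with $Z_1,Z_2$ independent standard Gaussians. Put $V=\sqrt2W+Z_1$, so that $z=(V+Z_2)/\sqrt2$. For fixed $(Y,Y',Z_1)$, define

$$\varphi(\cdot)=\Phi\big((V+\cdot)/\sqrt2\big),\qquad a_j=\mathbb E_{Z_2}\nabla^j\varphi(Z_2),\qquad\bar a={\rm tr}(\Sigma a_2),\qquad h=a_1-\bar aV .$$

By Lemma 1(c), $0\le\bar a\le\sigma\theta\le K$. The Hermite expansion and the Gaussian Poincaré inequality give

$$\sum_{j\ge1}|a_j|^2/j!={\rm Var}\,\varphi(Z_2)\le\theta/2. \tag{7}$$

*Step 1: Quadratic approximation.* Let ${\rm He}_j$ be the monic Hermite polynomials. Then

$$G_v(t):=\mathbb E[\varphi(Z_2)\mid\langle v,Z_2\rangle=t]=\sum_{j\ge0}\langle a_j,v^{\otimes j}\rangle\frac{{\rm He}_j(t)}{j!}.$$

Put $R_v(t)=G_v(t)-a_0-\langle a_1,v\rangle t-\bar a(t^2-1)/2$. For the degree-two term, $\mathbb E_v(v^\top a_2v-\bar a)^2\le\tau|a_2|^2$.

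For $j\ge3$, write $a_j[A]$ for the contraction of the first two indices of $a_j$ with a matrix $A$. Then

$$\langle a_j,v^{\otimes j}\rangle=\langle a_j[vv^\top-\Sigma],v^{\otimes(j-2)}\rangle+\langle a_j[\Sigma],v^{\otimes(j-2)}\rangle .$$

The first term has mean square at most $\mathbb E_v|a_j[vv^\top-\Sigma]|^2\le\tau|a_j|^2$. For the second, average over one factor $v$ and bound the others by Cauchy–Schwarz. Its mean square is at most $\sigma|a_j[\Sigma]|^2\le\sigma\|\Sigma\|_F^2|a_j|^2\le\sigma^2|a_j|^2$. With (7), in the one-dimensional Gaussian $L^2$ norm,

$$\mathbb E_v\|R_v\|_2^2\le(\tau+\sigma^2)\theta\le K\zeta^2. \tag{8}$$

*Step 2: The gradient is almost radial.* Let $u_v=\Phi(H_vz)-\Phi(z)$ and $y=\langle v,V\rangle$. The variable $t=\langle v,V+Z_2\rangle$ has law $\mathcal N(y,1)$. Reflection changes the sign of $t$ and fixes the orthogonal component of $V+Z_2$. Hence

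$$\mathbb E_{Z_2}[u_v\mid t]=G_v(-t-y)-G_v(t-y)=-2t\langle v,h\rangle+R_v(-t-y)-R_v(t-y).$$

Let $E=\{|Z_1|^2\le2d\}$. Chebyshev's inequality gives $\Pr(E^c)\le2/d$. On $E$ we have $|V|^2\le Kd$. So there is $L_0=L_0(\kappa,\Lambda,\lambda_0)$ such that, on $E$,

$$\Pr\nolimits_v[|y|>L_0]\le\sigma|V|^2/L_0^2\le\kappa/2 .$$

Let $\pi_0$ be the standard normal density at $L_0+1$. For $|y|\le L_0$, Jensen's inequality gives

$$\mathbb E_{Z_2}(u_v)_+\ge\pi_0\int_{-1}^1\big(\mathbb E_{Z_2}[u_v\mid t]\big)_+dt\ge\pi_0|\langle v,h\rangle|-2\|R_v\|_2 .$$

For unit $x$, we have $\sqrt d\,|\langle v,x\rangle|\ge\min\{d\langle v,x\rangle^2,1\}$. Regularity therefore gives, on $E$,

$$\mathbb E_v\big[|\langle v,h\rangle|\,\mathbf 1_{|y|\le L_0}\big]\ge\frac{\kappa|h|}{2\sqrt d}.$$

Average over $v$ and then over $(Y,Y',Z_1)$. By (8) and Lemma 1(d),

$$\tilde{\mathbb E}\big[|h|\mathbf 1_E\big]\le K\sqrt d\,\big(\sqrt{\bar\delta}+\zeta\big). \tag{9}$$

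*Step 3: A tangential test vector.* Put $\xi=W-\sqrt2\,|W|^2Z_1/d$. Then

$$\langle V,\xi\rangle=\sqrt2|W|^2\big(1-|Z_1|^2/d\big)+\big(1-2|W|^2/d\big)\langle W,Z_1\rangle .$$

Since $|W|^2\le4\theta$, we get $\tilde{\mathbb E}|\langle V,\xi\rangle|\le K\sqrt{\lambda d}$.

We also have $|\xi|\le K\sqrt\lambda(\sqrt d+|Z_1|)$ and $|h|\le K(\sqrt d+|Z_1|)$. By Cauchy–Schwarz, $\tilde{\mathbb E}[|h||\xi|\mathbf 1_{E^c}]\le K\sqrt{\lambda d}$. Combining these bounds with (9) and $a_1=h+\bar aV$ gives

$$\tilde{\mathbb E}\langle a_1,\xi\rangle\le K\sqrt\lambda\,d\,\big(\sqrt{\bar\delta}+\zeta\big). \tag{10}$$

*Step 4: Exact evaluation.* We have $\sqrt2a_1=\mathbb E_{Z_2}m(z)$. Integration by parts in $Z_1$ gives

$$\sqrt2\,\tilde{\mathbb E}\langle a_1,\xi\rangle=\tilde{\mathbb E}\langle m(z),W\rangle-\frac1d\,\tilde{\mathbb E}\big[|W|^2\,{\rm tr}\nabla^2\Phi(z)\big].$$

Since $|Y|^2=\theta$, Lemma 1(c) gives

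$$\tilde{\mathbb E}[W\mid z]=2m,\qquad\tilde{\mathbb E}[|W|^2\mid z]=2(\theta+|m|^2),\qquad{\rm tr}\nabla^2\Phi=\theta-|m|^2 .$$

Put $\rho=F'(\theta)=\tilde{\mathbb E}|m|^2/\theta\in[0,1]$. By Jensen's inequality,

$$\sqrt2\,\tilde{\mathbb E}\langle a_1,\xi\rangle=2\theta\rho-\frac2d\big(\theta^2-\tilde{\mathbb E}|m|^4\big)\ge2\theta\big(\rho-\lambda(1-\rho^2)\big).$$

The function $\rho\mapsto\rho-\lambda(1-\rho^2)$ vanishes at $r(\lambda)$ and has derivative at least one on $[0,1]$. Comparison with (10) proves the lemma. ∎

**Theorem 2 (Exact Far-Score Exponent).** Let $v$ be a $(\kappa,\Lambda)$-regular unit normal. Let the steps be independent orthogonal matrices containing the law of $H_v$ with weight $p$. For $0<s<1$ and $n\ge2$, with $K=K(\kappa,\Lambda,s)$,

$$\Big|\frac1d\log Q_n(s)-\frac12\log(1-s^2)\Big|\le K\Big[\Big(\frac d{pn}\Big)^{1/3}+\sqrt{d\tau}+\frac1{\sqrt d}\Big].$$

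*Proof.* *Upper bound.* It suffices to consider unit $q,k$. Put $\lambda_0=s/(1-s^2)$ and $\ell=\lfloor n/2\rfloor$. Consider either half of the route in (6). Let $X_t$ be the vector after $t$ steps, with smoothing $f_t$ and potential $F_t$. Since $F_0(\theta)=\theta$ and $F_\ell\ge0$, some $t<\ell$ satisfies

$$\int_0^{\lambda_0}(F_t-F_{t+1})(\lambda d)\,d\lambda\le\frac{\lambda_0^2d}{2\ell}. \tag{11}$$

The operator $Tf=\mathbb E_v[f\circ H_v]$ is a self-adjoint contraction on $L^2(\gamma)$. Lemma 1(a) and (b) give $\|f_{t+1}\|^2\le p\|Tf_t\|^2+(1-p)\|f_t\|^2$. Hence

$$1-\|Tf_t\|^2/\|f_t\|^2\le(F_t-F_{t+1})/p .$$

Let $\hat X$ equal $X_t$ or $H_vX_t$, each with probability $1/2$. Its smoothing is $\hat f=(f_t+Tf_t)/2$, which is pointwise at least $f_t/2$. Thus $F_t\le F_{\hat X}+\log4$. Since $(1+T)^2(1-T)\preceq2(1-T^2)$, the quantity $\bar\delta$ for $\hat X$ satisfies

$$\bar\delta=\frac{\langle\hat f,(1-T)\hat f\rangle}{\|\hat f\|^2}\le2\Big(1-\frac{\|Tf_t\|^2}{\|f_t\|^2}\Big)\le\frac2p(F_t-F_{t+1}).$$

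Hölder's inequality, $\bar\delta\le1$ and (11) give

$$\int_0^{\lambda_0}\lambda^{-1/2}\bar\delta^{1/2}d\lambda\le\Big(\int_0^{\lambda_0}\lambda^{-3/4}d\lambda\Big)^{2/3}\Big(\int_0^{\lambda_0}\bar\delta\,d\lambda\Big)^{1/3}\le K\Big(\frac d{pn}\Big)^{1/3}.$$

Since $r(\lambda_0)=s$, integration by parts gives

$$\int_0^{\lambda_0}r(\lambda)\,d\lambda=\lambda_0s-\int_0^s\frac{r\,dr}{1-r^2}=\lambda_0s+\tfrac12\log(1-s^2).$$

Now integrate Lemma 4 for $\hat X$, using $F_{\hat X}(0)=0$. For every $t'\ge t$,

$$\frac{F_{t'}(\lambda_0d)}d\le\frac{F_{\hat X}(\lambda_0d)+\log4}d\le\lambda_0s+\tfrac12\log(1-s^2)+K\Big[\Big(\frac d{pn}\Big)^{1/3}+\zeta\Big].$$

This holds for both halves of the route. Substitution in (6) with $\theta=\lambda_0d$ gives the upper bound.

*Lower bound.* Fix a unit $k$ and average over a uniform unit $q$. Since $|P_nk|=1$,

$$Q_n(s)\ge\Pr[q_1\ge s]\ge\frac12\int_s^{s+(1-s)/d}(1-t^2)^{(d-3)/2}dt\ge\frac{c(1-s)}d(1-s^2)^{d/2}.$$

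This part uses only orthogonality. ∎

### B.5 Score Separation under a Spectral Gap

**Proposition 1 (No Density and No Additive Error).** Let the steps be i.i.d. and orthogonal. Suppose that $\varphi\mapsto\mathbb E\,\varphi((M_1M_2)^\top\cdot)$ has norm at most $\rho_0\in(0,1)$ on the mean-zero functions in $L^2(S^{d-1})$. Then

$$Q_n(s)\le2e^{-ds^2/2}\qquad\text{for all } n\ge2+d/\log(1/\rho_0).$$

The group spectral gap assumed for (1) implies this hypothesis: lift $\varphi$ to the function $O\mapsto\varphi(O^\top x_0)$, for a fixed unit vector $x_0$.

*Proof.* Let $q,k$ be unit vectors and $Tf=\mathbb Ef(M_1^\top\cdot)$. Then $\mathbb Ee^{\theta q^\top P_nk}=\langle e_{\sqrt\theta q},T^ne_{\sqrt\theta k}\rangle$. Split $e_{\sqrt\theta k}$ into its rotational average and a remainder. The operator $T$ fixes the average. The remainder has mean zero on every centered sphere, so $T^n$ shrinks its norm by a factor of at most $\rho_0^{\lfloor n/2\rfloor}\le e^{-d/2}$. With $x$ uniform on the sphere,

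$$\mathbb Ee^{\theta q^\top P_nk}\le\mathbb Ee^{\theta x_1}+e^{\theta-d/2}\le2e^{\theta^2/(2d)}.$$

Apply Markov's inequality with $\theta=ds$. ∎

### B.6 Lower Bounds and the Characterization

**Proposition 2 (Obstructions to Decoherence).** Let the steps be i.i.d. copies of $H_v$, with $|v|\le1$, and write $g=g(D)$.

(a) If $Dg\le1/2$ and $ng\le1/16$, then $Q_n(1/2)\ge\frac12e^{-2nDg}$.

(b) If $n\le\frac{d-2}2\log\frac1{2s}$, then $Q_n(s)\ge s$.

*Proof.* (a) Let $x$ attain the minimum in $g(D)$, and let $A=\{\langle v,x\rangle^2\le1/D\}$. Then $\Pr(A^c)\le Dg$. So all $n$ normals lie in $A$ with probability at least $(1-Dg)^n\ge e^{-2nDg}$.

Condition on this event. The normals remain i.i.d., and their second-moment matrix $\Sigma_A$ satisfies $x^\top\Sigma_Ax\le2g$. Since $1-y^n\le n(1-y)$ on $[-1,1]$, the conditional mean of $1-x^\top P_nx$ is

$$1-x^\top(I-2\Sigma_A)^nx\le2n\,x^\top\Sigma_Ax\le1/4 .$$

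This variable is nonnegative. By Markov's inequality, $x^\top P_nx\ge1/2$ with conditional probability at least $1/2$.

(b) Since ${\rm tr}\,\Sigma\le1$, some unit eigenvector $x$ of $\Sigma$ has eigenvalue at most $1/d$. Then

$$s+\Pr[x^\top P_nx\ge s]\ge\mathbb E\,x^\top P_nx\ge(1-2/d)^n\ge e^{-2n/(d-2)}\ge2s.\qquad∎$$

**Theorem 3 (Characterization of Linear-Time Decoherence).** For each $d$, take i.i.d. steps $H_v$ with $|v|\le1$ and $\sigma\le\Lambda/d$, where $\Lambda$ is fixed. Let $1\le D_d\le d$ and $D_d\to\infty$. The following are equivalent.

(i) $\liminf_{d\to\infty}d\,g(D_d)>0$.

(ii) For some $K$ and all large $d$, $Q_n(s)\le2e^{-D_ds^2/K}$ whenever $0<s\le1$ and $n\ge Kd\log(2/s)$.

(iii) For some $K$ and some $n_d=O(d)$, $Q_{n_d}(1/2)\le e^{-D_d/K}$ for all large $d$.

*Proof.* Corollary 1 shows that (i) implies (ii). Since $D_d\to\infty$, (ii) implies (iii). If (i) fails, then $d\,g(D_d)\to0$ along a subsequence. For any $n_d=O(d)$, Proposition 2(a) eventually applies along it and gives $Q_{n_d}(1/2)\ge\frac12e^{-o(D_d)}$. So (iii) fails. ∎

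### B.7 Value-Side Decoherence

**Theorem 4 (Far-Value Cancellation for All Weights).** Let $v$ be $(\kappa,\Lambda)$-regular, and let the steps contain the law of $H_v$ with weight $p$. There is $K=K(\kappa,\Lambda)$ such that the following holds. Let $0<s\le1$, $w=\lceil Kd\log(2/s)/p\rceil$, and $w\le L\le e^{ds^2/K}$. With probability at least $1-e^{-d}$, every nonnegative vector $\alpha=(\alpha_w,\dots,\alpha_L)$ satisfies

$$\Big\|\sum_{n=w}^L\alpha_nP_n\Big\|_{\rm op}\le2s\|\alpha\|_1+K\sqrt w\,\|\alpha\|_2 .$$

*Proof.* Fix unit vectors $x,y$, and put $\xi_n=(y^\top P_nx-s)_+$. Let $\mathcal F_j$ be generated by $M_1,\dots,M_j$. Given $\mathcal F_{n-w}$, apply Corollary 1 with $D=d$ to the last $w$ steps, with query $P_{n-w}^\top y$ and key $x$. For $K$ large, there is $c_0=c_0(\kappa,\Lambda)\ge1/K$ such that, for all $u\ge0$,

$$\Pr[\xi_n>u\mid\mathcal F_{n-w}]\le2e^{-c_0d(s+u)^2}\le(2/L)\,e^{-c_0du^2}.$$

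Integration gives $\mathbb E[e^{c_0d\xi_n^2/2}\mid\mathcal F_{n-w}]\le1+2/L$.

Let $I$ be a residue class modulo $w$ in $\{w,\dots,L\}$. Successive conditioning gives

$$\mathbb E\exp\Big(\frac{c_0d}2\sum_{n\in I}\xi_n^2\Big)\le(1+2/L)^L\le e^2 .$$

Jensen's inequality over the $w$ classes then gives

$$\mathbb E\exp\Big(\frac{c_0d}{2w}\sum_{n=w}^L\xi_n^2\Big)\le e^2 .$$

Hence $\sum_n\xi_n^2\le16w/c_0$, except with probability at most $e^{2-8d}\le e^{-6d}$.

Take a union bound over $x,y$ in a $1/4$-net of the sphere of size at most $9^d$. The failure probability is at most $81^de^{-6d}\le e^{-d}$. On the remaining event, for every $\alpha\ge0$ and all net points $x,y$,

$$\sum_n\alpha_n\,y^\top P_nx\le s\|\alpha\|_1+\sum_n\alpha_n\xi_n\le s\|\alpha\|_1+4\sqrt{w/c_0}\,\|\alpha\|_2 .$$

The operator norm is at most twice the maximum of the left side over the net. ∎
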